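# Tracking the Best Quantizer at the Minimax Rate in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** An individual sequence in $[0,1]$ is coded with zero delay using $M\ge2$ channel symbols, in competition with an $M$-level scalar quantizer that may be changed $m$ times in $n$ steps. György, Linder, and Lugosi obtained normalized distortion redundancy of order $(m/n)^{1/3}$, up to logarithmic factors, in quadratic time, and asked for linear-time schemes that do as well. For squared error, we give a scheme with expected normalized redundancy $O(\sqrt{(m+1)/n})$ and expected running time $O(Mn)$. It knows neither $n$ nor $m$, and only its encoder is randomized. For fixed $M$, its redundancy has the optimal order for every partition of the time axis simultaneously. For any nondecreasing Lipschitz difference distortion, fixed $M$, and given $n$ and $m$, we obtain the rate $((m+1)/n)^{1/3}$ in expected linear time, and the rate $\sqrt{(m+1)/n}$ if the distortion is smooth. Running times are counted in unit-cost real arithmetic.

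**Index Terms—** Algorithmic efficiency, individual sequences, minimax redundancy, scalar quantization, tracking, zero-delay coding.

## I. Introduction

A zero-delay code must reproduce each source sample as soon as it appears. Such a code can adapt to the source, but the decoder never sees the source, so the information needed for adaptation takes channel symbols away from the data.

Linder and Lugosi [1] showed that one can nevertheless match the best scalar quantizer on every bounded sequence, with normalized redundancy $O(n^{-1/5}\log n)$. Weissman and Merhav [2] improved this to $O(n^{-1/3}\log n)$ without common randomness. Efficient implementations and a lower bound of order $n^{-1/2}$ followed in [3], [4].

György, Linder, and Lugosi [5] allowed the reference quantizer to change $m$ times. Their Theorem 5 gives redundancy of order $(m/n)^{1/3}$, up to logarithmic factors, in time quadratic in $n$, and a slower rate in linear time. They left open whether linear time must cost anything in redundancy.

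Later, György and Neu [6] reached $O(\log n/\sqrt n)$ against a fixed quantizer. In online prediction, there are now efficient tracking methods for large expert classes [7] and for problems with switching costs [8], [9], all optimal up to logarithmic factors. Pasteris, Hicks, Mavroudis, and Herbster [10] obtained regret $O(\sum_I\sqrt{|I|})$ for all partitions into segments $I$ at once. Their method runs about $\log n$ learners in parallel and has no communication constraint. We know of no earlier linear-time quantization scheme with redundancy of order $n^{-1/2}$, even for $m=0$ and up to logarithmic factors.

Our main result, Theorem 1, is a zero-delay scheme for squared error whose expected cumulative redundancy is at most
$$C\sum_I\sqrt{|I|}$$
for every partition, and whose expected running time is $O(Mn)$. Theorem 3 shows that this order cannot be improved for any partition when $M$ is fixed. Theorem 2 treats nondecreasing Lipschitz distortion measures and answers the question of [5] for scalar quantizers, with running time measured in expectation.

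Section II fixes the model. Section III builds a scheme that competes with one quantizer and sends a bounded average number of bits per update. Section IV obtains tracking by restarting this scheme, using only noisy estimates of the optimal distortion. In Section V we compute these estimates on all time scales in $O(M)$ amortized time per sample and prove the upper bounds. Section VI contains the lower bound.

## II. Zero-Delay Codes and Grid Quantizers

The sequence $x_1,x_2,\ldots\in[0,1]$ is fixed in advance. At time $t$ the encoder uses $x_1,\dots,x_t$ and private randomization to send one of $M\ge2$ symbols. The decoder computes $\hat x_t\in[0,1]$ from the first $t$ symbols.

The distortion is $\rho(|x_t-\hat x_t|)$, where $\rho:[0,1]\to[0,1]$ is nondecreasing and $c$-Lipschitz, with $c\ge1$. After subtracting a constant, we may assume $\rho(0)=0$. We call $\rho$ *smooth* if, in addition, $u\mapsto\rho(|u|)$ has a $c$-Lipschitz derivative on $[-1,1]$. Squared error is smooth with $c=2$.

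It suffices to compete with nearest neighbor quantizers. For a quantizer $Q$ with code points $y_1\le\dots\le y_M$ in $[0,1]$, put
$$f_Q(x)=\min_k\rho(|x-y_k|),\qquad D(I)=\min_Q\sum_{t\in I}f_Q(x_t).$$
For $s\le t\le t'$,
$$D(s,t]+D(t,t']\le D(s,t']\le D(s,t]+t'-t. \tag{1}$$
The redundancy with respect to a partition $\mathcal P$ of $\{1,\dots,n\}$ into segments is
$$R(\mathcal P)=\mathbb E\sum_{t=1}^n\rho(|x_t-\hat x_t|)-\sum_{I\in\mathcal P}D(I).$$
For $0\le m<n$, the normalized redundancy $R_{n,m}$ is the maximum of $R(\mathcal P)/n$ over partitions with at most $m+1$ segments.

Running time is the expected total number of operations of the encoder and decoder. Arithmetic, comparison, rounding, array access, evaluation of $\rho$ or a logarithm, and drawing a uniform random variable each cost one unit. The letter $C$ denotes absolute constants that may vary, and from here on the constants in $O(\cdot)$ are absolute. We set $\kappa=1$ for squared error and $\kappa=c\sqrt M$ otherwise.

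For $K=2^J\ge2$, let $\mathcal Z_K=\{0,1/K,\dots,1\}$. Let $\mathcal Q_K$ consist of the quantizers whose code points are multiples of $2/K$. Their decision thresholds lie in $\mathcal Z_K$. Let $\bar f_Q$ be the piecewise linear interpolant of $f_Q$ on $\mathcal Z_K$. Put $\Delta_K=c/K^\nu$, where $\nu=1$ is always permitted and $\nu=2$ is permitted for smooth $\rho$.

**Lemma 1:**

(a) $|\bar f_Q-f_Q|\le\Delta_K$ for all $Q\in\mathcal Q_K$.

(b) $\big|\min_{Q\in\mathcal Q_K}\sum_{t\in I}\bar f_Q(x_t)-D(I)\big|\le2\Delta_K|I|$.

(c) For any real weights $\mu_z$, the sum $\sum_{z\in\mathcal Z_K}\mu_zf_Q(z)$ can be minimized over $\mathcal Q_K$ in $O(MK^2)$ time.

*Proof:* For $\nu=1$, parts (a) and (b) follow from the Lipschitz condition. Let $\nu=2$. Between adjacent grid points, $f_Q(x)=\rho(|x-y|)$ for a single $y$, which gives (a). For (b), take an optimal quantizer, keep its cells, and round each code point randomly and without bias to an adjacent multiple of $2/K$. The rounding has variance at most $K^{-2}$, so the expected distortion grows by at most $c/(2K^2)$ per sample. Now pass to nearest neighbor cells and apply (a).

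For (c), tabulate $\sum_{z'\le z}\mu_{z'}\rho(|z'-y|)$ for all $y,z\in\mathcal Z_K$. The contribution of the grid points between two consecutive code points, or beyond an extreme one, is then available in constant time. As in [3], [5], what remains is a minimum-weight path problem with $M$ layers of $O(K)$ vertices. ∎

We shall use the Faber–Schauder basis. The *depth* $j(z)$ is $0$ for $z\in\{0,1\}$, and is $j\ge1$ if $z$ is an odd multiple of $2^{-j}$. Let
$$\Lambda_z(x)=(1-2^{j(z)}|x-z|)_+ .$$
There are at most $2^{j+1}$ points of depth $j$, and their functions $\Lambda_z$ sum to at most one. Put $d_z(Q)=f_Q(z)$ at depth $0$, and
$$d_z(Q)=f_Q(z)-\tfrac12\big(f_Q(z-2^{-j})+f_Q(z+2^{-j})\big)$$
at depth $j\ge1$. Refining the interpolation one depth at a time gives
$$\bar f_Q=\sum_{z\in\mathcal Z_K}d_z(Q)\Lambda_z,\qquad |d_z(Q)|\le c\,2^{-j(z)}. \tag{2}$$

## III. Following a Single Quantizer With Few Control Bits

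In this section the encoder describes a vector of perturbed counters, and both terminals compute the quantizer from it. The perturbed leader and its randomly shifted grid are due to Kalai and Vempala [11], and perturbed leaders were applied to quantization in [4]. Independent noise in Faber–Schauder coordinates appears in [12]. Sampling one random depth follows the estimators of Rhee and Glynn [13]. The mixture identity (6) is of the type behind the shrinking dartboard algorithm [14], [6]. Here it lets us place all updates on a single random arithmetic progression.

**Proposition 1:** Let $2\le K\le\sigma$ be powers of two. There is a zero-delay scheme $\mathcal A(\sigma,K)$ such that, for every $n$ and every source sequence,
$$\mathbb E\sum_{t=1}^n\rho(|x_t-\hat x_t|)\le D(0,n]+C\kappa\Big(\sigma+\frac n\sigma\Big)+3n\Delta_K .$$
Its running time is $O\big(Mn+\sigma+(1+n/\sigma)MK^2\big)$.

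### A. An Ideal Choice of Quantizers

For $0\le j\le J$, let
$$\ell_j=\sigma2^{-j}\min\{j+1,J-j+1\}^2,\qquad \sigma_j=2\sigma(j+1)^3,\qquad p_j=\frac{\ell_j}{\sigma_j}.$$
The $\ell_j$ are positive integers, and $p_j\le2^{-j-1}$. Moreover,
$$\sum_j\frac{2^{-j}}{\ell_j}\le\frac4\sigma,\qquad \sum_j\frac{j+1}{\sigma_j}\le\frac1\sigma,\qquad \sum_j2^j\log(2+2\ell_j)\le C\sigma . \tag{3}$$
The last bound uses $\ell_j\le(\sigma2^{-j})^3$. We write $\ell_z,\sigma_z,p_z$ for the values at depth $j(z)$.

Let $\mathbf e_z$, $z\in\mathcal Z_K$, be the unit vectors. Independently for each $t$, let $\eta_t=\mathbf e_z$ with probability $p_z\Lambda_z(x_t)$, and let $\eta_t=0$ otherwise. Put
$$N_t=\sum_{i\le t}\eta_i,\qquad \phi(Q)=\big(d_z(Q)/p_z\big)_z .$$
By (2), $\mathbb E\langle\eta_t,\phi(Q)\rangle=\bar f_Q(x_t)$. For a vector $Y$, let $Q[Y]$ minimize $\langle Y,\phi(Q)\rangle$ over $\mathcal Q_K$, with a fixed rule for ties. By Lemma 1(c), it can be found in $O(MK^2)$ time.

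A geometric variable with parameter $p$ takes the value $k\ge0$ with probability $p(1-p)^k$. Let $\Gamma_z$ be geometric with parameter $1/\ell_z$, and let $U_z$ be uniform on $\{0,\dots,2\ell_z-2\}$. These variables are independent of each other and of the $\eta_t$. The vector $Z=U-\Gamma$ has mean zero. The next lemma is proved in the Appendix.

**Lemma 2:** $\mathbb E\max_{Q\in\mathcal Q_K}|\langle Z,\phi(Q)\rangle|\le C\kappa\sigma$.

**Lemma 3:** Let $Q_t=Q[N_{t-1}+Z]$. For every $Q\in\mathcal Q_K$,
$$\mathbb E\sum_{t=1}^n\bar f_{Q_t}(x_t)\le\sum_{t=1}^n\bar f_Q(x_t)+C\kappa\sigma+\frac{8cn}\sigma .$$

*Proof:* Induction on $n$, as in [11], gives
$$\langle Z,\phi(Q_1)\rangle+\sum_{t=1}^n\langle\eta_t,\phi(Q_{t+1})\rangle\le\langle N_n+Z,\phi(Q)\rangle .$$
The laws of $Z$ and $Z+\mathbf e_z$ differ by at most $1/\ell_z$ in total variation. Conditioning on $N_{t-1}$ and $\eta_t$, and using (2) and (3), we obtain
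$$\mathbb E\langle\eta_t,\phi(Q_t)-\phi(Q_{t+1})\rangle\le\sum_zp_z\Lambda_z(x_t)\frac{2c\,2^{-j(z)}}{p_z\ell_z}\le\frac{8c}\sigma .$$
Since $Q_t$ is independent of $\eta_t$, the claim follows from Lemma 2. ∎

### B. The Coding Scheme

Let $\varepsilon=\sum_j1/\sigma_j$, so that $1/(2\sigma)\le\varepsilon\le1/\sigma$. The encoder draws $\Gamma$ and $U$ once. It also draws independent geometric variables $g_1,g_2$ with parameter $\varepsilon$, and sets $g=g_1+g_2+1$. The *update times* are the integers congruent to $-g_1$ modulo $g$.

For $t\ge1$, using fresh randomization, let
$$V_t=(1+\Gamma_z)\mathbf e_z\quad\text{with probability }\frac{\Lambda_z(x_t)}{\varepsilon\sigma_z},$$
and let $V_t=0$ otherwise. Define
$$Y_t=N_{t-1}-\Gamma+V_t\quad(t\ge1),\qquad Y_t=-\Gamma\quad(t\le0). \tag{4}$$
Obtain $\hat Y_t$ by rounding coordinate $z$ of $Y_t$ up to the nearest integer congruent to $U_z$ modulo $2\ell_z-1$. These vectors need to be computed only at time $0$ and at positive update times.

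The encoder keeps a queue of self-delimiting binary messages.

1. The first message contains $g_1$, $g$, and $\hat Y_0$. An integer $k$ is written with $O(\log(2+|k|))$ bits.
2. After each update time $t\ge1$, a message is appended that turns the previously described vector into $\hat Y_t$. It lists steps of the form $\pm(2\ell_z-1)\mathbf e_z$, using $O(j(z)+1)$ bits per step, followed by an end marker.

While the queue is nonempty, each channel symbol carries its next bit and the decoder outputs $0$. When it is empty, both terminals use $Q[\hat Y]$ for the last vector $\hat Y$ described. The first message reveals all update times, so the decoder always knows whether the queue is empty.

**Lemma 4:** Let $t^-$ be the last update time not exceeding $t\ge0$. Then $\hat Y_{t^-}$ has the same law as $N_t+Z$.

*Proof:* Given $g$, the variable $g_1$ is uniform on $\{0,\dots,g-1\}$, and hence so is $t-t^-=(t+g_1)\bmod g$. Thus $t-t^-$ has the law of $g_1$:
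$$\mathbb P(t-t^-=k)=\varepsilon(1-\varepsilon)^k. \tag{5}$$

Let $B$ be an independent Bernoulli variable with mean $1/\ell_z$. By memorylessness, $\mathbf e_z-\Gamma$ has the law of $-\Gamma+B(1+\Gamma_z)\mathbf e_z$. Since $p_z/\ell_z=1/\sigma_z$, it follows that, for $t\ge1$,
$$\operatorname{Law}(N_t-\Gamma)=(1-\varepsilon)\operatorname{Law}(N_{t-1}-\Gamma)+\varepsilon\operatorname{Law}(Y_t). \tag{6}$$
Iterate (6) and compare with (5). The update times are independent of the sequence (4), so $Y_{t^-}$ has the law of $N_t-\Gamma$. Finally, given $Y_{t^-}$, the rounding error $\hat Y_{t^-}-Y_{t^-}$ has the law of $U$. ∎

*Proof of Proposition 1:* The distortion at time $t$ is at most that of $Q[\hat Y_{(t-1)^-}]$, plus one if a control bit is sent. By Lemmas 1, 3, and 4, it suffices to show that $O(\sigma+n/\sigma)$ bits are generated in expectation.

We have $\mathbb Eg\le4\sigma$ and $\mathbb E|\hat Y_{0,z}|\le2\ell_z$. By Jensen's inequality and (3), the first message has expected length $O(\sigma)$.

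Let $\|Y\|=\sum_z(j(z)+1)|Y_z|/\ell_z$. If coordinate $z$ changes by $k$, its rounded value moves by $|k|/(2\ell_z-1)$ steps on average over $U_z$. The counters $N_t$ are nondecreasing, each $V_t$ enters at most two messages, and each $t$ is an update time with probability $\varepsilon$. Hence the remaining messages have expected total length at most
$$C\Big(\varepsilon n+\mathbb E\|N_n\|+2\varepsilon\sum_{t=1}^n\mathbb E\|V_t\|\Big).$$
By (3) and $\mathbb E(1+\Gamma_z)=\ell_z$, we have $\mathbb E\|N_n\|\le n/\sigma$ and $\varepsilon\,\mathbb E\|V_t\|\le1/\sigma$. This proves the distortion bound.

To draw $\eta_t$ in constant expected time, propose depth $j$ with probability $2^{-j-1}$ and thin the proposal. At most two functions $\Lambda_z$ of any depth are nonzero at $x_t$. Quantizing a sample takes $O(M)$ time. Each message takes $O(MK^2)$ time plus time proportional to its length, and the expected number of messages is $1+\varepsilon n$. ∎

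## IV. Tracking With Noisy Distortion Estimates

We now restart the scheme of Section III on a hierarchy of time scales, with only one copy active at a time. The tree of intervals follows [10]. The exponential law of the restart threshold is familiar from randomized rent-or-buy algorithms [15].

Fix $q=2^{10}$, a branching factor $b\in\{q^2,q^3\}$, and a power of two $L_0$. Put
$$L_h=L_0b^h,\qquad r_h=L_0q^h .$$
For each level $h\ge1$ in use, choose a power of two $K_h$, and suppose that
$$2\le K_h\le r_h,\qquad L_h\le r_h^2,\qquad L_h\le r_hK_h^\nu . \tag{7}$$

A *node* of level $h$ is a time interval $v=(s,e]$ of length $L_h$. If $h\ge1$, it is divided into $b$ children of level $h-1$. The time axis is tiled by nodes called *roots*. The *checkpoints* of $v$ are $s+r_h,s+2r_h,\dots,e$. A checkpoint of $v$ that lies in a child is also a checkpoint of that child.

A *run* in $v$ starts at a time $a$, which is $s$ or a checkpoint, and stops at a later checkpoint $\tau$. At each checkpoint in $(a,\tau]$, the channel symbol tells the decoder whether the run stops. The other samples are passed to a fresh copy of $\mathcal A(r_h,K_h)$. If $\tau$ is independent of this copy's randomization, then Proposition 1 and (7) bound the expected distortion of the run, given $\tau$, by
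$$D(a,\tau]+u_h,\qquad\text{where } u_h=C_0\kappa r_h. \tag{8}$$
Here $C_0\ge1$ is any sufficiently large absolute constant. Put $\theta_h=b^2u_h$.

Let $\omega_1,\omega_2,\dots$ be independent auxiliary random variables, independent also of the randomization of the runs. At each checkpoint $t$ of a node $v=(s,e]$ of level $h\ge1$, the encoder estimates $D(s,t]$ from the pairs $(x_i,\omega_i)$, $s<i\le t$. Let $\hat D_v(t)$ be the maximum of zero and the estimates made in $v$ up to time $t$, and let
$$\xi_v=\max_{s\le t\le e}|\hat D_v(t)-D(s,t]| .$$
By (1), $\xi_v$ is at most $r_h$ plus the largest estimation error in $v$. We assume that
$$\|\xi_v\|_4:=(\mathbb E\xi_v^4)^{1/4}\le u_h . \tag{9}$$
At level $0$, set $\xi_v=0$.

Define $W_v(t)=0$ for $t\le s$ and $W_v(t)=W_v(e)$ for $t\ge e$. For $s<t\le e$, let $W_v(t)=u_0$ at level $0$. At level $h\ge1$, let
$$W_v(t)=\min\{\hat D_v(t),\,S_v(t)+\theta_h\}+5u_h,\qquad S_v=\sum_{w\text{ child of }v}W_w .$$
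All these functions are nondecreasing. The difference $G_v=\hat D_v-S_v$ estimates the benefit of passing to the children.

**Algorithm 1:** The procedure $\mathrm{Code}(v,a)$ codes $(a,e]$, where $a=s$ or $a<e$ is a checkpoint of $v$. At level $0$ the decoder outputs $0$. At level $h\ge1$:

1. Draw a fresh exponential variable $E$ with mean one, and set $T=(\theta_h/2-\lambda E)_+$, where $\lambda=13\theta_{h-1}$.
2. Start a run at $a$. Stop it at the first checkpoint $\tau\in(a,e)$ with $G_v(\tau)\ge T$, or at $\tau=e$ if there is none.
3. For each child $w=(s_w,e_w]$ with $e_w>\tau$, in order, call $\mathrm{Code}(w,\max\{\tau,s_w\})$.

The full scheme calls this procedure at the start of each root.

Given a partition, call a node *split* if its level is at least one and it is not contained in a single segment. Write $h(v)$ for the level of $v$.

**Proposition 2:** Assume (7) and (9). For any partition $\mathcal P$ of a union of consecutive roots, the expected distortion on this union is at most
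$$\sum_{I\in\mathcal P}D(I)+6\sum_{v\text{ root}}u_{h(v)}+2\sum_{v\text{ split}}\theta_{h(v)} .$$

*Remark:* Given the estimates, maintaining $W_v$ and $S_v$ takes constant time per checkpoint. A completed run lasts at least $r_h$ steps, so it costs $O(M+MK_h^2/r_h)$ per sample. A run interrupted by the end of the input costs at most $O(r_h+MK_h^2)$ more.

The proof uses two lemmas. Set $X_v=0$ at level $0$. For $h\ge1$, with $w$ ranging over the children of $v$, define
$$A_v=\xi_v+\sum_w(\xi_w+5u_{h-1}),\qquad X_v^*=\max_wX_w,\qquad X_v=A_v+X_v^* .$$
Note that $A_v\ge\xi_v+5u_h$. By (9), $\|A_v\|_4\le7bu_h/q$. Also $\|X_v^*\|_4\le b^{1/4}\max_w\|X_w\|_4$. Since $7/q+b^{1/4}/q<1$, induction gives
$$\|X_v\|_4\le bu_h . \tag{10}$$

**Lemma 5:** Let $v=(s,e]$ have level $h\ge1$. On $[s,e]$ the following hold.

(a) $G_v\ge-A_v$, and any two values of $W_v-S_v$ differ by at most $\theta_h+A_v$.

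(b) $G_v$ increases by at most $2A_v$ over $r_h$ steps.

(c) $G_v(t')\ge G_v(t)-2\theta_{h-1}-3X_v$ whenever $t\le t'$.

*Proof:* At every level,
$$W_v(t)\le D(s,t]+\xi_v+5u_h . \tag{11}$$
Summing this over the children and using (1) gives $G_v\ge-A_v$. Thus $W_v-S_v$ takes values in $[5u_h-A_v,\,5u_h+\theta_h]$, which proves (a). Part (b) holds because $S_v$ is nondecreasing and $\hat D_v$ increases by at most $r_h+2\xi_v$.

For (c), we show by induction on the level that
$$W_v(t')-W_v(t)\le D(t,t']+2\theta_h+2X_v . \tag{12}$$
This is clear at level $0$. For $h\ge1$, at most one child satisfies $s_w<t<e_w$. Apply (12) to that child and (11) to the later children that meet $(t,t']$. By (1),
$$S_v(t')-S_v(t)\le D(t,t']+2\theta_{h-1}+2X_v^*+A_v . \tag{13}$$
Together with (a), this proves (12). Finally, (1) gives $\hat D_v(t')-\hat D_v(t)\ge D(t,t']-2\xi_v$. Subtracting (13) proves (c). ∎

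Let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$. Let $\Phi_v(a)$ be the expected distortion of $\mathrm{Code}(v,a)$, conditional on all the $\omega_i$, minus $W_v(e)-W_v(a)$. It depends only on those $\omega_i$ with $i\in v$.

**Lemma 6:** For every node $v=(s,e]$ of level $h$ and every admissible $a$,
$$\mathbb E\,\Phi_v(s)\le0,\qquad \mathbb E[\Phi_v(a)\mid\mathcal F_a]\le2\theta_h+6\,\mathbb E[X_v\mid\mathcal F_a]. \tag{14}$$

*Proof:* At level $0$ we have $a=s$, and the distortion is at most $L_0\le u_0$. Let $h\ge1$, assume (14) for the children, and drop the subscript $v$.

Given $T$ and all the $\omega_i$, the run costs at most $\hat D(\tau)-\hat D(a)+u_h+2\xi$, by (1) and (8). The recursive calls cost
$$S(e)-S(\tau)+\sum_{w:\,e_w>\tau}\Phi_w(\max\{\tau,s_w\}).$$

For fixed $T$, the time $\tau$ is a stopping time for $(\mathcal F_t)$. The event $\{\tau\le s_w\}$ belongs to $\mathcal F_{s_w}$, and $\Phi_w(s_w)$ is independent of $\mathcal F_{s_w}$. Hence the children entered at their start contribute at most zero to the conditional expectation of the last sum given $\mathcal F_a$. For a child entered later, apply the second part of (14) on each event $\{\tau=t\}\in\mathcal F_t$. It follows that the expected distortion, given $\mathcal F_a$, is at most $\mathbb E[\Psi\mid\mathcal F_a]$, where
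$$\Psi=S(e)-S(a)+G(\tau)-G(a)+u_h+2\xi+\mathbf 1_{\{\tau<e\}}(2\theta_{h-1}+6X^*).$$

The stopping rule and Lemma 5(b) give
$$G(\tau)\le\max\{G(a),T\}+2A . \tag{15}$$
Thus $G(\tau)-G(a)\le\theta_h/2+3A$. Using Lemma 5(a) and $u_h+2\xi\le2A$, we find
$$\Psi\le W(e)-W(a)+\tfrac32\theta_h+2\theta_{h-1}+6X .$$
This proves the second part of (14).

Now let $a=s$, so that $S(a)=G(a)=0$. Put $\Xi=9(X-\theta_{h-1})_+$. Since $9(x-1)_+\le x^4$, inequality (10) gives
$$\mathbb E\,\Xi\le(bu_h)^4/\theta_{h-1}^3=(q^3/b^2)u_h\le u_h .$$

We compare $\Psi$ with each term of the minimum that defines $W(e)$. First, by (15) and $8\theta_{h-1}\le\theta_h/2$,
$$\Psi\le S(e)+\theta_h+u_h+2\xi+\Xi . \tag{16}$$
Second, let $G^*$ be the maximum of $G$ over the checkpoints in $(s,e)$. Then $\tau<e$ exactly when $T\le G^*$. Lemma 5(c) gives $G(e)\ge G^*-2\theta_{h-1}-3X$. Writing $S(e)=\hat D(e)-G(e)$ and using (15), we obtain
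$$\Psi\le\hat D(e)+u_h+2\xi+\Xi+\mathbf 1_{\{T\le G^*\}}(T-G^*+\lambda). \tag{17}$$

For $0\le y\le\theta_h/2$ we have $\mathbb P(T\le y)=\exp((y-\theta_h/2)/\lambda)$. Therefore
$$\mathbb E\,\mathbf 1_{\{T\le y\}}(T-y+\lambda)=\lambda\,\mathbb P(T\le y)-\int_0^y\mathbb P(T\le z)\,dz=\lambda\exp(-q/26).$$
The left side is no larger for any other real $y$. Moreover, $\lambda\exp(-q/26)\le13q^5\exp(-q/26)\,u_h\le u_h$.

The threshold $T$ is independent of the $\omega_i$. Averaging (16) and (17) over $T$ alone therefore gives
$$\mathbb E_T\Psi\le\min\{\hat D(e),S(e)+\theta_h\}+2u_h+2\xi+\Xi .$$
The last three terms have total expectation at most $5u_h$. Hence $\mathbb E\Psi\le\mathbb EW(e)$. ∎

*Proof of Proposition 2:* We claim that every node satisfies
$$\mathbb EW_v(e)\le\sum_{I\in\mathcal P}D(I\cap v)+6u_h+2\sum_{w\subseteq v,\ w\text{ split}}\theta_{h(w)} .$$
This is immediate at level $0$, and it follows from (11) if $v$ lies in one segment. If $v$ is split, use $W_v(e)\le S_v(e)+\theta_h+5u_h$, induction, and $6bu_{h-1}\le\theta_h$. Now sum over the roots and apply the first part of (14). ∎

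## V. Online Scalar Quantization in Linear Time

### A. Squared Error

**Theorem 1:** Let $\rho(u)=u^2$ and $M\ge2$. There is a zero-delay scheme of rate $\log M$, randomized only at the encoder, such that for every $n$, every sequence in $[0,1]^n$, and every partition $\mathcal P$ into segments,
$$R(\mathcal P)\le C\sum_{I\in\mathcal P}\sqrt{|I|}.$$
In particular, $R_{n,m}\le C\sqrt{(m+1)/n}$ for all $0\le m<n$. The constant $C$ is absolute, and the expected time spent on the first $n$ samples is $O(Mn)$.

*Remark:* There are about $\log n$ levels, so we cannot afford to process every sample at every level. In the proof, each sample updates at most one randomly chosen accumulator, and all levels read the same accumulators. This is why Section IV allows random estimation errors that are dependent across levels.

*Proof of Theorem 1:* Take $L_0=1$, $b=q^2$, and $K_h=q^{h/2}$. Then $r_h=K_h^2=\sqrt{L_h}$, and (7) holds with $\nu=2$. Let the successive roots have levels $0,1,2,\dots$.

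*The estimates.* Consider a checkpoint $t$ of a node $(s,e]$ of level $h$, and write $K=K_h$. Sums over $i$ run over $(s,t]$. With $F(z)=\sum_i(x_i-z)_+$, telescoping gives
$$\sum_if_Q(x_i)=\sum_i(x_i-y_1)^2-2\sum_{k=1}^{M-1}(y_{k+1}-y_k)\,F\Big(\frac{y_k+y_{k+1}}2\Big). \tag{18}$$
The first term on the right is determined by running sums of $x_i$ and $x_i^2$. For $Q\in\mathcal Q_K$, the second needs $F$ only on $\mathcal Z_K$. There the Faber–Schauder expansion reads
$$F(z)=(1-z)\sum_ix_i-\sum_{y\in\mathcal Z_K\setminus\{0,1\}}\Big(2^{-j(y)-1}\sum_i\Lambda_y(x_i)\Big)\Lambda_y(z).$$

Let $\mathbb P(\omega_i=j)=2^{-j}$ for $j\ge1$. Define $\hat F$ by replacing each coefficient in large parentheses with its unbiased estimate
$$B_y=\frac12\sum_i\mathbf 1_{\{\omega_i=j(y)\}}\Lambda_y(x_i).$$
Let $\tilde F$ be the greatest convex minorant of $\hat F$ on $\mathcal Z_K$. Our estimate of $D(s,t]$ is the minimum over $\mathcal Q_K$ of the right side of (18), with $\tilde F$ in place of $F$.

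*Their accuracy.* Let $\zeta$ be the maximum of $|\hat F-F|$ over $\mathcal Z_K$ and over the checkpoints of the node. Since $F-\zeta$ is a convex minorant of $\hat F$, we have $|\tilde F-F|\le\zeta$. By (18) and Lemma 1, each estimate has error at most $2\zeta+3\Delta_KL_h=2\zeta+6r_h$.

Let $\mathbf b_j(t)$ be the vector $(B_y-\mathbb EB_y)_{j(y)=j}$, and let $|\cdot|$ denote the Euclidean norm. This vector is a sum of at most $L_h$ independent centered vectors. Each has norm at most one and expected squared norm at most $2^{-j}$. Expanding the fourth power gives
$$\mathbb E|\mathbf b_j(e)|^4\le L_h2^{-j}+3(L_h2^{-j})^2\le4L_h^22^{-j}.$$
Since $\zeta\le\sum_j\max_t|\mathbf b_j(t)|$, Doob's maximal inequality yields
$$\|\zeta\|_4\le C\sqrt{L_h}\sum_{j\ge1}2^{-j/4}\le Cr_h .$$
Thus (9) holds if $C_0$ is large enough.

*Running time.* Within a root of level $H$, keep running versions of the $B_y$ for $y\in\mathcal Z_{K_H}$. A sample changes at most one of them. A node of level $h$ stores the $O(K_h)$ relevant values when it starts, and obtains its own coefficients by subtraction. Both $\hat F$ and its convex minorant can then be computed in $O(K_h)$ time.

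The minimization uses a Monge property of the kind exploited by Wu [16]. The edge from code point $y$ to code point $y'$ has weight
$$\gamma(y,y')=-2(y'-y)\tilde F(z),\qquad z=(y+y')/2.$$
For $\delta=2/K$ and $y+\delta\le y'\le1-\delta$, convexity gives
$$\begin{aligned}&\gamma(y,y')+\gamma(y+\delta,y'+\delta)-\gamma(y,y'+\delta)-\gamma(y+\delta,y')\\&\qquad=-2(y'-y)\big[\tilde F(z)-2\tilde F(z+\delta/2)+\tilde F(z+\delta)\big]\le0 .\end{aligned}$$
Hence, in each layer of the dynamic program, the smallest optimal predecessor is nondecreasing in $y'$. Solving for the middle value of $y'$ and recursing on both sides computes a layer in $O(K\log K)$ time.

Checkpoints of level $h$ are $K_h^2$ steps apart. The amortized cost per sample of all estimates is therefore
$$O\Big(1+M\sum_{h\ge1}\frac{\log K_h}{K_h}\Big)=O(M).$$
The runs also cost $O(M)$ per sample, by the remark after Proposition 2. The root containing time $n$ has length at most $bn$, so the start-up costs of the unfinished nodes and of the unfinished run are $O(Mn)$.

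*Redundancy.* Extend the sequence by zeros to the end of the last root, and add the new times to $\mathcal P$ as one segment. This segment has $D=0$, and the square root of its length is at most $\sqrt{bn}\le q\sum_I\sqrt{|I|}$. It therefore suffices to treat the extended partition. We count nodes as in [10].

Call a node *terminal* if it is not split and is either a root or a child of a split node. The terminal nodes partition the extended time interval. Since $L_0=1$, each lies in one segment. Writing $\sqrt{|v|}=|v|/\sqrt{|v|}$, we get
$$\sum_{v\text{ split or terminal}}\sqrt{|v|}=\sum_{w\text{ terminal}}|w|\sum_{v\supseteq w}|v|^{-1/2}\le2\sum_{w\text{ terminal}}\sqrt{|w|}.$$

A segment $I$ contains at most $2b+1$ terminal nodes of each level. Indeed, at most one is a root, and the parent of any other contains the first or last element of $I$. Summing over the levels with $b^h\le|I|$ gives
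$$\sum_{v\text{ split or terminal}}\sqrt{|v|}\le C\sum_I\sqrt{|I|}. \tag{19}$$
Every root is split or terminal, and $u_h\le\theta_h\le C\sqrt{L_h}$. Proposition 2 now gives the bound on $R(\mathcal P)$. The bound on $R_{n,m}$ follows from the Cauchy–Schwarz inequality. ∎

### B. General Distortion Measures

**Theorem 2:** Let $M\ge2$, and let $\rho:[0,1]\to[0,1]$ be nondecreasing and $c$-Lipschitz, with $c\ge1$. Each of the following is achieved, for all source sequences, by a zero-delay scheme of rate $\log M$ that is randomized only at the encoder.

(a) Given $n$ and $m$, in expected time $O(Mn)$,
$$R_{n,m}\le Cc\sqrt M\,\big((m+1)/n\big)^{1/3}.$$

(b) Given $n$ and $m$, if $\rho$ is smooth, in expected time $O(Mn)$,
$$R_{n,m}\le Cc\sqrt M\,\big((m+1)/n\big)^{1/2}.$$

(c) Without knowledge of $n$ or $m$, in expected time $O(Mn^{3/2})$, for all partitions,
$$R(\mathcal P)\le Cc\sqrt M\sum_{I\in\mathcal P}\sqrt{|I|}.$$

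*Remark:* Part (a) attains in linear time the rate of the quadratic-time scheme of [5], without its logarithmic factors. Part (b) covers, for example, $\rho(u)=u^p$ for every $p\ge2$.

*Proof of Theorem 2:* We use deterministic estimates. In a root of level $H$, maintain the histogram
$$\mu_z=\sum_i(1-K_H|x_i-z|)_+,\qquad z\in\mathcal Z_{K_H},$$
at constant cost per sample. The hat functions of a coarser dyadic grid are piecewise linear on this grid. The analogous histogram on $\mathcal Z_{K_h}$, for the samples of the current node of level $h$, is therefore obtained in $O(K_H)$ time by coarsening and subtracting a stored copy.

This histogram satisfies $\sum_z\mu_zf_Q(z)=\sum_i\bar f_Q(x_i)$. We estimate $D(s,t]$ by minimizing this sum over $\mathcal Q_{K_h}$. By Lemma 1 and (7), the error is at most $2cr_h$, so (9) holds. Including the runs, the amortized cost per sample is
$$O\Big(M+\sum_{h=1}^H\frac{K_H+MK_h^2}{r_h}\Big). \tag{20}$$
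For each choice of parameters below, the remaining start-up costs are $O(Mn)$.

For (a) take $\nu=1$, and for (b) take $\nu=2$. Let $H\ge0$ be the largest integer with $q^{(\nu+2)H}\le n/(m+1)$. Choose
$$b=q^{\nu+1},\qquad L_0=q^H,\qquad K_h=q^h,$$
and let every root have level $H$. Then $r_h=q^{H+h}$, condition (7) holds for $1\le h\le H$, and (20) is $O(M)$.

Pad the sequence as before. Since $L_H=q^{(\nu+2)H}$, there are $O(m+1)$ roots. There are at most $m+1$ split nodes on each level. Proposition 2 bounds the cumulative redundancy by
$$C\kappa(m+1)q^{2H}\le C\kappa(m+1)\Big(\frac n{m+1}\Big)^{2/(\nu+2)} .$$
Division by $n$ proves (a) and (b).

For (c), use the tree and roots of Theorem 1, with $\nu=1$ and $K_h=q^h$. Then (7) holds, and (20) is $O(Mq^H)=O(M\sqrt n)$. The redundancy bound follows from Proposition 2 and (19). ∎

## VI. A Matching Lower Bound

The next result extends the order-$n^{-1/2}$ lower bound of [3] to arbitrary partitions. It uses the standard device of a random source with two optimal quantizers. Recall that $\rho(0)=0$, and put
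$$\delta_M=\min_{0\le u\le1/M}\big[\rho(u)+\rho(1/M-u)\big].$$

**Theorem 3:** Let $M\ge2$. For every partition $\mathcal P$ and every zero-delay scheme of rate $\log M$, even one that knows $\mathcal P$ and uses common randomness, some source sequence satisfies
$$R(\mathcal P)\ge\frac{\delta_M}{8(M+1)}\sum_{I\in\mathcal P}\sqrt{|I|}.$$

*Remark:* For squared error, $\delta_M=1/(2M^2)$. In general, $\delta_M=0$ only if $\rho(1/(2M))=0$, and then the uniform quantizer has zero distortion. In every other case, take $m+1$ segments of nearly equal length. Together with Theorem 2(c), this shows that for fixed $M$ and $\rho$ the minimax value of $R_{n,m}$ has order $\sqrt{(m+1)/n}$, uniformly in $0\le m<n$.

*Proof of Theorem 3:* Draw the samples independently and uniformly from $\{0,1/M,\dots,1\}$. Given the past and the randomization, the decoder has at most $M$ possible outputs. Two of the $M+1$ source values then share a nearest output, and their distortions sum to at least $\delta_M$. So the expected distortion per sample is at least $\delta_M/(M+1)$.

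Let $u$ attain $\delta_M$, and put $\alpha=\rho(u)$ and $\beta=\rho(1/M-u)$. Consider two quantizers. The first maps $0$ and $1/M$ to $u$. The second maps $1/M$ and $2/M$ to $1/M+u$. Each reproduces the other source values exactly, so each has expected distortion $\delta_M/(M+1)$.

The difference of their distortions equals $\alpha$, $\beta-\alpha$, and $-\beta$ at the first three source values, and zero elsewhere. It has mean zero, absolute value at most $\delta_M$, and variance $V\ge\delta_M^2/(2(M+1))$. Assume $\delta_M>0$, and let $\Sigma$ be the sum of these differences over a segment $I$. Then $\mathbb E\Sigma^2=|I|V$ and $\mathbb E\Sigma^4\le4|I|^2\delta_M^2V$. Hölder's inequality gives
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\frac{\delta_M\sqrt{|I|}}{4(M+1)} .$$
The resulting bound on $\mathbb E|\Sigma|$ is trivial if $\delta_M=0$.

Choosing the better of the two quantizers on $I$ shows that
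$$\mathbb ED(I)\le\frac{|I|\delta_M}{M+1}-\frac12\mathbb E|\Sigma| .$$
Summing over the segments proves the claim on average over the source, and hence for some sequence. ∎

## VII. Conclusion

For squared error and fixed $M$, one zero-delay scheme tracks the best scalar quantizer with the minimax order of redundancy on every partition, in expected linear time. For given $n$ and $m$, the rate $\sqrt{(m+1)/n}$ is attainable in expected linear time for every smooth distortion measure.

The absolute constants in Section IV are very large, and we have not determined the optimal dependence on $M$. For nonsmooth distortion measures, our minimax-order scheme takes time $O(Mn^{3/2})$, and we do not know whether linear time suffices. The multiresolution and multiple description versions of the question in [5] are not settled here.

## Appendix

*Proof of Lemma 2:* Put $\chi_z=Z_z/\ell_z$. These variables are independent and centered, and $\mathbb E|\chi_z|\le2$. Also $|\chi_z|\le2+\Gamma_z/\ell_z$ and $\mathbb P(\Gamma_z/\ell_z\ge y)\le\exp(-y)$. Taylor's formula therefore gives
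$$\mathbb E\exp(\lambda\chi_z)\le\exp(C\lambda^2)\qquad(|\lambda|\le1/2). \tag{21}$$
The quantity to be bounded is at most $\sum_j\sigma_jE_j$, where
$$E_j=\mathbb E\max_Q\Big|\sum_{j(z)=j}\chi_zd_z(Q)\Big| .$$

First consider squared error. Here $f_Q(x)=x^2-\psi(x)$, where $\psi$ is convex with slopes in $[0,2]$. At depth $j\ge1$, the absolute coefficients of $x^2$ sum to $2^{-j-1}$. Those of $\psi$ sum to at most $2^{-j}$, because the intervals $(z-2^{-j},z+2^{-j})$ are disjoint and the slope increases by at most $2$ in total. Thus $\sum_{j(z)=j}|d_z(Q)|\le2^{1-j}$, which also holds for $j=0$. By (21), $\mathbb E\max_{j(z)=j}|\chi_z|\le C(j+1)$. Hence
$$E_j\le C(j+1)2^{-j}. \tag{22}$$

For general $\rho$, we show that
$$E_j\le Cc\sqrt{M(j+1)}\,2^{-j/2}. \tag{23}$$
If $M(j+1)>2^j$, this follows from the bound $E_j\le4c$ given by (2).

Otherwise, round all code points to multiples of $4^{-j}$. Each $d_z(Q)$ changes by at most $2c4^{-j}$, which contributes at most $8c2^{-j}$ to $E_j$. There are at most $(4^j+1)^M$ rounded codebooks. Bounding the exponential of a maximum by the sum of the exponentials, and using (2) and (21), we see that their contribution is at most
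$$c2^{-j}\Big(\frac{2M(j+1)}\lambda+C\lambda2^j\Big),\qquad 0<\lambda\le\tfrac12 .$$
The choice $\lambda=\frac12\sqrt{M(j+1)2^{-j}}$ proves (23).

Multiplying (22) or (23) by $\sigma_j=2\sigma(j+1)^3$ and summing over $j$ completes the proof. ∎
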